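\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\JN}{\hat{\mathcal{J}}_N}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\normF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}
\title{LQR for Systems with Large Probabilistic Parametric Uncertainties: A Gradient Method with Exponentially Small Bias}
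\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Braatz proposed a polynomial chaos gradient method for the linear quadratic regulator (LQR) with random parameters. For small uncertainty, they proved a cost error $O(N^{-p})$ at polynomial order $N$, and linear convergence up to a residual that does not decrease with $N$. This article treats uncertainty of any size, for plants that depend analytically on parameters with an arbitrary law on a box. A diagonal damping of the highest-degree modes makes the surrogate model stable, for large $N$, on every compact set of gains that stabilize the whole box. The errors in cost and gradient on such a set are $O(\rho^{-2N})$, where $\rho>1$ measures the complex parameter region in which the closed loop stays stable. If the true cost satisfies a Polyak--\L{}ojasiewicz (PL) inequality on a compact sublevel set, gradient descent started below that level converges linearly to within $O(\rho^{-4N})$ of the optimum. Neither exponent can be improved in general. Without damping, the design can be arbitrarily suboptimal at every order, and for independent parameters with positive densities we characterize exactly when the undamped surrogate is uniformly stable. Under an explicit smallness condition, neither damping nor a PL hypothesis is needed, and the residual in the surrogate cost is zero for every $N$.
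\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{olicy} optimization (PO) designs a controller by descending the closed-loop cost in the controller parameters. For the linear quadratic regulator (LQR) with a known plant, the cost satisfies a Polyak--\L{}ojasiewicz (PL) inequality on its sublevel sets, so gradient descent finds the optimal gain \cite{fazel,bu}. When the plant has random parameters, one gain must serve a family of plants, and the objective becomes an expectation that has to be approximated.

One approximation is a sample average. For finitely many similar discrete-time plants, PO was shown in \cite{wang} to converge up to a bias caused by their heterogeneity. Fujinami \emph{et al.} \cite{fujinami} removed this bias for sufficiently small heterogeneity. Later work covers stochastic gradients \cite{nguyenle}, history-dependent policies \cite{fujinami2}, policy iteration \cite{pasdar} and federated algorithms \cite{federated}.

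A second approximation is the polynomial chaos expansion (PCE), which replaces the family by one larger deterministic system through Galerkin projection \cite{fisher}. Its cost is in general not an average of LQR costs, so the results above do not apply. The closest work is that of Cui and Braatz \cite{cui}, who run gradient descent on the surrogate cost $\JN$ of order $N$. Assuming small uncertainty, their Theorem~1 gives
\begin{align}\label{eq:old}
\JN(K_k)-\JN^*&\le\Big(1-\frac{\theta b_4}{2}\Big)^k\big(\JN(K_0)-\JN^*\big)\nonumber\\
&\quad+b_5\epsilon_1/b_4,
\end{align}
where $\epsilon_1$ measures the uncertainty and the residual $b_5\epsilon_1/b_4$ is independent of $N$. Under the same assumption, for one uniform parameter, their Theorem~2 bounds the cost error by $O(N^{-p})$ for every $p$. To our knowledge these are the best guarantees available for the method.

The obstacle to large uncertainty is that the Galerkin projection of a stable family can be unstable \cite{sonday,pulch}. Pulch and Augustin \cite{pulch} restore stability by a parameter-dependent Lyapunov transformation, which in PO would change with the gain. Evangelisti and Pfifer \cite{evangelisti} recommend abandoning the projection in favor of Gaussian quadrature.

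This article shows that it suffices to subtract from the surrogate a diagonal matrix that depends on neither the plant nor the gain. For analytic plants with parameters in a box, there are three contributions.
\begin{itemize}
\item For any size and law of the uncertainty, and for large $N$, the damped surrogate is stable and has cost, gradient and Hessian errors $O(\rho^{-2N})$ on compact sets of admissible gains (Theorems~\ref{thm:damped} and~\ref{thm:approx}). On a compact sublevel set, gradient descent reaches stationarity up to this error. If the true cost satisfies a PL inequality there, the convergence is linear with residual $O(\rho^{-4N})$ in the \emph{true} cost (Theorem~\ref{thm:main}).
\item For independent parameters with positive densities, the undamped surrogate is uniformly stable if and only if finitely many Toeplitz-type operators are stable (Theorem~\ref{thm:toeplitz}). Two examples show that the exponents $2N$ and $4N$ are sharp and that the damping cannot be omitted in general.
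\item For small uncertainty, the residual in \eqref{eq:old} is replaced by zero at every order, and the true optimum is reached to within $O(\rho^{-4N})$ (Theorem~\ref{thm:small}). For plants with at least two states, our smallness condition follows from that of \cite{cui} whenever the residual in \eqref{eq:old} does not exceed the cost level $h$ used there.
\end{itemize}

Several tools are borrowed. Damping high modes is the idea of spectral viscosity \cite{tadmor} and of filtered Galerkin methods \cite{kusch}, which were developed for conservation laws. Doubling the order of a functional by duality is classical \cite{giles}. Geometric convergence for parameterized linear equations, and the link between Galerkin projection and Gaussian quadrature, appear in \cite{constantine}. Theorem~\ref{thm:toeplitz} adapts the finite section theory of Gohberg, Feldman and Kozak; see \cite{bottcher}.

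Section~II states the problem and Section~III the algorithm. Section~IV contains the analysis, Section~V the examples and Section~VI the conclusions. Supporting lemmas are proved in the appendices.

\section{Preliminaries and Problem Statement}
\subsection{Notations}
For matrices, $\|\cdot\|$ is the spectral norm, $\normF{\cdot}$ the Frobenius norm, $\sigma_{\min}$ the least singular value and $[\cdot]_{i,j}$ a block. For vector- or matrix-valued functions of $\xi$, we set $\ip{U}{V}=\E\,\Tr(U^*V)$ and $|U|^2=\ip{U}{U}$. For functions of $(t,\xi)$, we set $\ip{U}{V}_2=\int_0^\infty\ip{U(t)}{V(t)}\de t$, with norm $\|\cdot\|_2$. The letter $C$ denotes constants that do not depend on $N$ or on the iteration number $k$.

\subsection{Orthonormal Polynomials}
The random vector $\xi$ has an arbitrary law with support contained in $\Xi=[-1,1]^{n_\xi}$. Apply the Gram--Schmidt procedure to the monomials in order of total degree, discarding those that are almost surely linear combinations of earlier ones. This gives real orthonormal polynomials $\varphi_0=1,\varphi_1,\dots$, and the vector $\phi_N$ collects those of degree at most $N$. Let $\Pi_j$ be the orthogonal projection onto the polynomials of degree at most $j$, and let $\Pi_j^\perp=I-\Pi_j$ and $\Pi_{-1}=0$.

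For $\rho>1$, let $\Omega_\rho\subset\mathbb{C}^{n_\xi}$ be the product of $n_\xi$ closed filled ellipses with foci $\pm1$ and semiaxis sum $\rho$. The following estimate of Bernstein type is standard.

\begin{lem}\label{lm:bernstein}
Let $1<\rho_1<\rho_2$. There is a constant $C$, independent of the law of $\xi$, such that every $\psi$ of a given matrix size that is holomorphic near $\Omega_{\rho_2}$ satisfies
\[
|\Pi_j^\perp\psi|\le C\rho_1^{-j}\max_{\Omega_{\rho_2}}\|\psi\|,\qquad j\ge0 .
\]
\end{lem}
\begin{proof}
Substitute $\xi_l=(z_l+z_l^{-1})/2$. By Cauchy's estimate, the tensor Chebyshev coefficients of $\psi$ of total degree $i$ have norm at most $2^{n_\xi}\rho_2^{-i}\max\|\psi\|$. There are at most $(i+1)^{n_\xi}$ of them. Summing over $i>j$ bounds the uniform error of the truncated series, and hence the mean-square error of the projection.
\end{proof}

\subsection{LQR with Probabilistic Parametric Uncertainty}
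Consider
\[
\dot x=A(\xi)x+B(\xi)u,\qquad u=-Kx,\qquad x(0)\sim\mathcal N(0,I_{n_x}),
\]
where $A$ and $B$ are real analytic near $\Xi$ and $x(0)$ is independent of $\xi$. Given $Q,R\succ0$, write
\[
A_c(K,\xi)=A(\xi)-B(\xi)K,\qquad W=Q+K^\top RK .
\]
A gain is \emph{admissible} if $A_c(K,\xi)$ is Hurwitz for every $\xi\in\Xi$. The admissible gains form an open set $\cS$. For $K\in\cS$, let $P(K,\xi)$ solve
\begin{equation}\label{eq:lyap}
A_c^\top P+PA_c+W=0 .
\end{equation}
Put $\J_\xi(K)=\Tr P(K,\xi)$. The problem is to minimize $\J(K)=\E[\J_\xi(K)]$ over $\cS$.

The rates below are expressed through the following quantity.
\begin{defn}
For $K\in\cS$, $\varrho(K)$ is the supremum of all $\rho>1$ such that $A$ and $B$ extend holomorphically to a neighborhood of $\Omega_\rho$ and $A_c(K,z)$ is Hurwitz for all $z\in\Omega_\rho$. For a compact set $\cC\subset\cS$, $\varrho(\cC)=\inf_{K\in\cC}\varrho(K)$.
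\end{defn}
The Hurwitz property is open, and $\Omega_\rho$ shrinks to $\Xi$ as $\rho\downarrow1$. Hence $\varrho$ is lower semicontinuous and $\varrho(\cC)>1$.

\section{Policy Optimization Using a Damped Surrogate Model}
\subsection{Finite-Dimensional Approximation}
For $N\ge1$, let $\mathcal A_N=\E[\phi_N\phi_N^\top\otimes A]$ and $\mathcal B_N=\E[\phi_N\phi_N^\top\otimes B]$. We identify a coefficient vector with the polynomial that it represents, and abbreviate $I\otimes G$ to $G$ when $G$ is a constant matrix. Define
\begin{equation}\label{eq:damping}
\begin{split}
d_j&=N^{-1/4}\max\{0,\ j-N+\sqrt N\},\\
\mathcal D_N&=\textstyle\sum_{j=0}^N d_j(\Pi_j-\Pi_{j-1}).
\end{split}
\end{equation}
The matrix $\mathcal D_N$ is diagonal and acts only on degrees above $N-\sqrt N$. Its height $N^{1/4}$ tends to infinity, while its slope $N^{-1/4}$ tends to zero. For $\nu\in\{0,1\}$, the closed-loop matrix of the surrogate is
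\begin{equation}\label{eq:surrogate}
\F_N(K)=\mathcal A_N-\nu\mathcal D_N-\mathcal B_NK .
\end{equation}
Equivalently, $\F_Nx=\Pi_N(A_cx)-\nu\mathcal D_Nx$. The \emph{undamped} choice $\nu=0$ is the surrogate of \cite{cui}, and $\nu=1$ is the \emph{damped} surrogate.

When $\F_N(K)$ is Hurwitz, let $\cP_N$ and $\mathcal Y_N$ solve
\begin{align}
\F_N^\top\cP_N+\cP_N\F_N+W&=0,\label{eq:lyapN}\\
\F_N\mathcal Y_N+\mathcal Y_N\F_N^\top+\mathcal I_N\mathcal I_N^\top&=0,\nonumber
\end{align}
where $\mathcal I_N=[I_{n_x},0,\dots,0]^\top$. Let $\hat X(t)=e^{\F_Nt}\mathcal I_N$, viewed as an $n_x\times n_x$ matrix polynomial in $\xi$. The surrogate cost is
\[
\JN(K)=\Tr[\cP_N]_{0,0}=\ip{\hat X}{W\hat X}_2 .
\]

\subsection{Gradient Computation}
Put $\mathcal E_N=RK-\mathcal B_N^\top\cP_N$. Let $K'=K+\Delta$ be a second gain that stabilizes the surrogate, with trajectory $\hat X'$. Subtracting the two equations \eqref{eq:lyapN} gives the usual cost-difference identity
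\begin{equation}\label{eq:diff}
\begin{split}
\JN(K')-\JN(K)&=2\ip{\Delta\hat X'}{\mathcal E_N(K)\hat X'}_2\\
&\quad+\ip{\Delta\hat X'}{R\Delta\hat X'}_2 .
\end{split}
\end{equation}
Therefore $\nabla\JN=2\sum_i[\mathcal E_N\mathcal Y_N]_{i,i}$, as in \cite[Lemma~1]{cui}. The algorithm is
\begin{equation}\label{eq:gd}
K_{k+1}=K_k-\eta_k\nabla\JN(K_k).
\end{equation}
The damping changes neither the number nor the size of the Lyapunov equations in an iteration.

\section{Theoretical Analysis of the Gradient Descent}
We first determine where the surrogate is stable, then bound its error there, and finally analyze \eqref{eq:gd}.

\subsection{Stability of the Surrogate Model}
\begin{defn}
The set $\cG_\nu$ consists of the gains $K\in\cS$ for which the surrogate is \emph{uniformly stable}: there are $N_0$ and $\gamma>0$ such that
\begin{equation}\label{eq:uniform}
\sigma_{\min}(sI-\F_N(K))\ge\gamma\quad\text{for } \re s\ge0,\ N\ge N_0 .
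\end{equation}
\end{defn}

The first theorem shows that the damped surrogate loses no admissible gain.

\begin{thm}\label{thm:damped}
For every law of $\xi$, $\cG_1=\cS$. For each $K\in\cS$, the constants in \eqref{eq:uniform} can be chosen independently of the law.
\end{thm}
\begin{proof}
Fix $K\in\cS$, and put $F=A_c(K,\cdot)$ and $\bar f=\max_\Xi\|F\|$. The solution of $F^\top V+VF=-2I$ is continuous and positive definite on $\Xi$. By the Weierstrass theorem, there are a real symmetric matrix polynomial $V$, of degree at most some $m\ge1$, and constants $v_0,v_1>0$ such that
\[
v_0I\preceq V\preceq v_1I,\qquad F^\top V+VF\preceq-I\qquad\text{on }\Xi .
\]
Let $N>m^2$ and let $x$ be a complex vector polynomial of degree at most $N$. Put $x_j=(\Pi_j-\Pi_{j-1})x$ and $y=\Pi_{N-m}^\perp x$. We pair $Vx$ with
\[
\F_Nx=Fx-\Pi_N^\perp Fx-\mathcal D_Nx .
\]

\emph{Step 1: The truncation term.} The polynomial $V(x-y)$ has degree at most $N$. Hence
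\[
\big|\ip{Vx}{\Pi_N^\perp Fx}\big|=\big|\ip{Vy}{\Pi_N^\perp Fx}\big|\le v_1\bar f\,|y|\,|x| .
\]

\emph{Step 2: The damping term.} As in the IMS localization formula \cite{cycon},
\begin{align*}
2\re\ip{Vx}{\mathcal D_Nx}&=\textstyle\sum_{i,j}(d_i+d_j)\ip{x_i}{Vx_j}\\
&=2\ip{\mathcal D_N^{1/2}x}{V\mathcal D_N^{1/2}x}\\
&\quad+\textstyle\sum_{i,j}(\sqrt{d_i}-\sqrt{d_j})^2\ip{x_i}{Vx_j}.
\end{align*}
The first term is at least $2v_0d_{N-m}|y|^2$. In the last sum, $\ip{x_i}{Vx_j}=0$ when $|i-j|>m$, by orthogonality to lower degrees. For the other indices, $(\sqrt{d_i}-\sqrt{d_j})^2\le|d_i-d_j|\le mN^{-1/4}$. The sum therefore has modulus at most $2m^2v_1N^{-1/4}|x|^2$.

\emph{Step 3: Conclusion.} Combining these bounds and maximizing over $|y|$ gives
\[
2\re\ip{Vx}{\F_Nx}\le-\Big(1-\frac{v_1^2\bar f^2}{2v_0d_{N-m}}-\frac{2m^2v_1}{N^{1/4}}\Big)|x|^2 .
\]
Since $d_{N-m}=N^{1/4}-mN^{-1/4}\to\infty$, the bracket exceeds $1/2$ beyond an order $N_0$ that does not involve the law. For $\re s\ge0$ it follows that
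\[
\tfrac12|x|^2\le2\re\ip{Vx}{(sI-\F_N)x}\le2v_1|x|\,|(sI-\F_N)x| .
\]
This is \eqref{eq:uniform} with $\gamma=1/(4v_1)$.
\end{proof}

To describe $\cG_0$, suppose that the components $\xi_l$ are independent, with orthonormal polynomials $\varphi_{l,0},\varphi_{l,1},\dots$ having positive leading coefficients. Let $\vartheta$ be uniform on $[0,2\pi]$ and independent of $\xi$. For $1\le i\le n_\xi$, define
\begin{align*}
\Lambda_i&=\{\alpha\in\Z^{n_\xi}:\ \alpha_l\ge0\text{ for }l\ne i,\ \textstyle\sum_l\alpha_l\le0\},\\
\psi_{i,\alpha}&=e^{\sqrt{-1}\,\alpha_i\vartheta}\textstyle\prod_{l\ne i}\varphi_{l,\alpha_l}(\xi_l).
\end{align*}
Let $T_i(K)$ be the bounded operator on $\ell_2(\Lambda_i,\mathbb C^{n_x})$ with blocks
\[
[T_i(K)]_{\alpha,\alpha'}=\E\big[\overline{\psi_{i,\alpha}}\,\psi_{i,\alpha'}\,A_c(K,\xi)|_{\xi_i=\cos\vartheta}\big].
\]
For one parameter, $T_1(K)$ is the block Toeplitz operator with symbol $A_c(K,\cos\vartheta)$.

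\begin{thm}\label{thm:toeplitz}
Let the $\xi_l$ be independent, with densities that are positive almost everywhere on $[-1,1]$, and let $K\in\cS$. Then $K\in\cG_0$ if and only if the spectra of $T_1(K),\dots,T_{n_\xi}(K)$ lie in the open left half-plane. If $n_\xi=1$ and the spectrum of $T_1(K)$ meets the open right half-plane, then the undamped surrogate is unstable for all large $N$.
\end{thm}
\begin{proof}
Let $\nu=0$ and $F=A_c(K,\cdot)$. Use the product basis, so that $\F_N$ is indexed by the simplex $\Sigma_N=\{\alpha\in\Z_+^{n_\xi}:\sum_l\alpha_l\le N\}$. Let $T_0$ be the matrix of multiplication by $F$, indexed by $\Lambda_0=\Z_+^{n_\xi}$. Since $K\in\cS$, the operator $sI-T_0$ is invertible for $\re s\ge0$. Let $e_0=0$ and let $e_1,\dots,e_{n_\xi}$ be the coordinate vectors. The map $\alpha\mapsto\alpha-Ne_i$ sends $\Sigma_N$ into $\Lambda_i$ and induces an isometry $U_i$.

\emph{Step 1: Localization at the vertices.} Put $t_l=\alpha_l/N$ for $l\ge1$ and $t_0=1-\sum_{l\ge1}t_l$. For $0\le i\le n_\xi$, define diagonal operators on $\ell_2(\Sigma_N,\mathbb C^{n_x})$ by
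\[
\chi_i=\frac{(t_i-c)_+}{\big(\sum_{l=0}^{n_\xi}(t_l-c)_+^2\big)^{1/2}},\qquad c=\frac1{2n_\xi+2}.
\]
The denominator is at least $c$. Thus $\chi_i$ is Lipschitz in $\alpha/N$, and $\sum_i\chi_i^2=1$. We claim that, as $N\to\infty$,
\begin{equation}\label{eq:local}
\|\F_N\chi_i-\chi_i\F_N\|\to0,\quad\|(T_iU_i-U_i\F_N)\chi_i\|\to0 .
\end{equation}
The operators $\F_N$ and $T_i$ are linear in $F$ and have norm at most $\max_\Xi\|F\|$. By uniform approximation, it suffices to treat a monomial $F=G\prod_l\xi_l^{m_l}$. All blocks then vanish unless $|\alpha_l-\alpha'_l|\le m_l$ for every $l$, and the first limit follows from the Lipschitz property.

For the second limit, a column $\alpha'$ in the support of $\chi_i$ has $t_i>c$. For large $N$, all rows of $T_i$ within its band therefore belong to $\Sigma_N-Ne_i$. For $i=0$, the blocks of the two operators agree. For $i\ge1$, they differ only in that the factor $\E[\varphi_{i,\alpha_i}\varphi_{i,\alpha_i'}\xi_i^{m_i}]$ is replaced by the Fourier coefficient of $\cos^{m_i}\vartheta$ of index $\alpha_i-\alpha'_i$. Rakhmanov's theorem \cite{rakhmanov} states that, for an almost everywhere positive density on $[-1,1]$, the off-diagonal and diagonal coefficients of the three-term recurrence tend to $1/2$ and $0$. Since $\alpha_i'>cN$, the difference of the two factors tends to zero uniformly. The bandwidth is fixed, so \eqref{eq:local} follows.

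\emph{Step 2: The limit of the least singular value.} Fix $s\in\mathbb C$. By \eqref{eq:local}, uniformly over unit vectors $x$,
\begin{equation}\label{eq:split}
\|(sI-\F_N)x\|^2=\textstyle\sum_i\|(sI-T_i)U_i\chi_ix\|^2+o(1).
\end{equation}
Let $\lambda(s)=\min_i\inf_{\|y\|=1}\|(sI-T_i)y\|$. The sum in \eqref{eq:split} is at least $\lambda(s)^2$. Conversely, let $y$ be a finitely supported unit vector on $\Lambda_i$. For large $N$, $y=U_ix$ with $\chi_ix=x$ and $\chi_lx=0$ for $l\ne i$. Hence
\[
\sigma_{\min}(sI-\F_N)\to\lambda(s).
\]
The convergence is locally uniform, because these functions are $1$-Lipschitz in $s$. Applying the argument to $F^\top$ and $\bar s$ shows that $\lambda(s)$ is unchanged when each $sI-T_i$ is replaced by its adjoint. Thus $\lambda(s)>0$ exactly when all $sI-T_i$ are invertible. Since $\sigma_{\min}(sI-\F_N)\ge1$ for $|s|\ge1+\max_\Xi\|F\|$, the equivalence follows.

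\emph{Step 3: One parameter.} A block Toeplitz operator with a continuous, pointwise invertible symbol is Fredholm \cite{bottcher}. So $sI-T_1$ is an analytic Fredholm family on $\re s>0$, invertible for large $s$. Such a family is invertible outside a discrete set \cite[Ch.~XI]{gohberg}. Let $s_0$ be a spectral point with $\re s_0>0$, and take a small circle around it, in the same half-plane, on which $\lambda>0$. For large $N$, the resolvents of $\F_N$ are uniformly bounded on the circle, while $\sigma_{\min}(s_0I-\F_N)\to0$. By the maximum principle, $\F_N$ has an eigenvalue inside the circle for all large $N$.
\end{proof}

\begin{rem}\label{rem:one}
Suppose that $(A,B)=(A_0,B_0)+g(\xi)(A_1,B_1)$ with a scalar function $g$. The symmetric matrix $\E[g\phi_N\phi_N^\top]$ has its eigenvalues in the interval $g(\Xi)$. Diagonalizing it turns the undamped $\F_N$ into a direct sum of matrices $A_c(K,\xi^{(j)})$ with $\xi^{(j)}\in\Xi$. Hence $\cG_0=\cS$ for every law. Both numerical examples of \cite{cui} have this form.
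\end{rem}

\subsection{Convergence of the PCE Approximation}
The next theorem shows that the cost converges at twice the exponential rate that Lemma~\ref{lm:bernstein} gives for the state.

\begin{thm}\label{thm:approx}
Let $\nu\in\{0,1\}$, let $\cC\subset\cG_\nu$ be compact, and let $1<\rho<\varrho(\cC)$. There are $N_0$ and $C$ such that, for $N\ge N_0$ and $K\in\cC$, the matrix $\F_N(K)$ is Hurwitz and
\[
\|\nabla^j\JN(K)-\nabla^j\J(K)\|\le C\rho^{-2N},\qquad j=0,1,2 .
\]
For $\nu=1$, $N_0$ and $C$ are independent of the law of $\xi$.
\end{thm}
\begin{proof}
\emph{Step 1: Complex gains.} Fix $\bar K\in\cC$ and $\rho<\rho_1<\rho_2<\varrho(\cC)$. Choose a closed complex ball about $\bar K$ on which \eqref{eq:uniform} holds with $\gamma/2$ and on which $A_c(K,z)$ is Hurwitz for all $z\in\Omega_{\rho_2}$. This is possible because $\|\mathcal B_N\|\le\max_\Xi\|B\|$. Equations \eqref{eq:lyap} and \eqref{eq:lyapN}, with transposes, extend $P$, $\J$ and $\JN$ holomorphically to the ball. By Cauchy's estimates and a finite covering of $\cC$, it suffices to prove the case $j=0$ uniformly on the ball.

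Put $F=A_c(K,\cdot)$, $X=e^{Ft}$ and $M=\lfloor N-\sqrt N\rfloor$, so that $\mathcal D_N\Pi_M=0$. By compactness, $X$ decays exponentially in $t$, uniformly on $\Omega_{\rho_2}$ and on the ball. Lemma~\ref{lm:bernstein} gives
\begin{equation}\label{eq:tail}
\|\Pi_M^\perp(GX)\|_2\le C\rho_1^{-M},\qquad G\in\{I,F,P\}.
\end{equation}

\emph{Step 2: State error.} The function $e=\Pi_MX-\hat X$ satisfies $e(0)=0$ and
\[
\dot e=\F_Ne+\Pi_N\big(F\,\Pi_M^\perp X-\Pi_M^\perp(FX)\big).
\]
Plancherel's theorem, \eqref{eq:uniform} and \eqref{eq:tail} give $\|e\|_2\le C\rho_1^{-M}$. Hence $\|X-\hat X\|_2\le C\rho_1^{-M}$, and \eqref{eq:tail} also holds with $\hat X$ in place of $X$. The defect
\[
\mathcal R=F\hat X-\tfrac{\de}{\de t}\hat X=\Pi_N^\perp(F\hat X)+\nu\mathcal D_N\hat X
\]
therefore satisfies $\Pi_M\mathcal R=0$ and $\|\mathcal R\|_2\le CN^{1/4}\rho_1^{-M}$.

\emph{Step 3: Cost error.} Use the bilinear form $(U,V)=\E\,\Tr(U^\top V)$, for which $\Pi_M$ is symmetric. By \eqref{eq:lyap},
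\[
\tfrac{\de}{\de t}(\hat X,P\hat X)=-(\hat X,W\hat X)-2(P\hat X,\mathcal R).
\]
Integrating, and using $\hat X(0)=I$ and $\Pi_M\mathcal R=0$, gives
\[
\J(K)-\JN(K)=2\int_0^\infty\big(\Pi_M^\perp(P\hat X),\mathcal R\big)\de t .
\]
By Step~2, the modulus is at most $CN^{1/4}\rho_1^{-2M}\le C\rho^{-2N}$. The law enters the constants only through \eqref{eq:uniform}, so the last assertion follows from Theorem~\ref{thm:damped}.
\end{proof}

\subsection{Convergence Rate of Gradient Descent}
We use a standard estimate for descent with inexact gradients. The first-exit argument in its proof also appears in \cite{cuiISS,cui}.

\begin{lem}\label{lm:descent}
Let $\Psi$ and $\hat\Psi$ be twice continuously differentiable near a compact set $\cC$. Suppose that, on $\cC$, both Hessians have norm at most $L$ and $\normF{\nabla\Psi-\nabla\hat\Psi}\le\omega$. Let $K_0\in\cC$ satisfy $\hat\Psi(K_0)<\min_{\partial\cC}\hat\Psi$, and let $0<\theta\le\eta_k\le1/L$. Then gradient descent on $\hat\Psi$ stays in $\cC$, and
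\begin{equation}\label{eq:descent}
\Psi(K_{k+1})\le\Psi(K_k)-\tfrac{\eta_k}2\big(\normF{\nabla\Psi(K_k)}^2-\omega^2\big).
\end{equation}
If also $\normF{\nabla\Psi}^2\ge\mu(\Psi-\Psi^*)$ on $\cC$, where $\Psi^*=\min_\cC\Psi$ and $0<\mu\le L$, then
\[
\Psi(K_k)-\Psi^*\le(1-\tfrac{\theta\mu}2)^k(\Psi(K_0)-\Psi^*)+\omega^2/\mu .
\]
\end{lem}
\begin{proof}
Suppose that $K_k\in\cC$ and $\hat\Psi(K_k)\le\hat\Psi(K_0)$. Write $g$ and $\hat g$ for the two gradients at $K_k$. As long as the segment $K_k-\eta\hat g$, $0\le\eta\le\eta_k$, remains in $\cC$, Taylor's formula gives $\hat\Psi\le\hat\Psi(K_k)$ on it. The segment therefore cannot reach $\partial\cC$, and invariance follows by induction. Taylor's formula for $\Psi$ gives
\begin{align*}
\Psi(K_{k+1})-\Psi(K_k)&\le-\eta_k\Tr(g^\top\hat g)+\tfrac{\eta_k}2\normF{\hat g}^2\\
&=\tfrac{\eta_k}2\big(\normF{g-\hat g}^2-\normF{g}^2\big),
\end{align*}
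which proves \eqref{eq:descent}. Under the PL inequality, \eqref{eq:descent} contracts the positive part of $\Psi(K_k)-\Psi^*-\omega^2/\mu$ by the factor $1-\theta\mu/2$.
\end{proof}

The main theorem follows. By Theorem~\ref{thm:damped}, when $\nu=1$ the set $\cC$ in it can be any compact set of admissible gains, so there is no restriction on the size or the law of the uncertainty.

\begin{thm}\label{thm:main}
Let $\nu\in\{0,1\}$, let $\cC\subset\cG_\nu$ be compact, and let $K_0\in\cC$ satisfy $\J(K_0)<\min_{\partial\cC}\J$. Let $L>\max_\cC\|\nabla^2\J\|$, $0<\theta\le\eta_k\le1/L$ and $1<\rho<\varrho(\cC)$, and put $\J^*=\min_\cC\J$. For all sufficiently large $N$, the iterates \eqref{eq:gd} stay in $\cC$, and the following statements hold for all $k\ge1$.

(a) Without further hypotheses,
\[
\min_{j<k}\normF{\nabla\J(K_j)}^2\le\frac{2\J(K_0)}{\theta k}+C\rho^{-4N}.
\]

(b) If $\normF{\nabla\J}^2\ge\mu(\J-\J^*)$ on $\cC$, with $0<\mu\le L$, then
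\begin{equation}\label{eq:main}
\J(K_k)-\J^*\le(1-\tfrac{\theta\mu}2)^k\big(\J(K_0)-\J^*\big)+C\rho^{-4N}.
\end{equation}

(c) Suppose that $\J$ has exactly one stationary point $K^*$ in $\cC$, and that $\nabla^2\J(K^*)\succ0$. Then $\JN$ has exactly one stationary point $K_N^*$ in $\cC$, and, for some $\mu>0$ independent of $N$,
\begin{equation}\label{eq:exact}
\begin{split}
0&\le\JN(K_k)-\JN(K_N^*)\\
&\le(1-\tfrac{\theta\mu}2)^k\big(\JN(K_0)-\JN(K_N^*)\big).
\end{split}
\end{equation}
Moreover, for every $1<\rho_*<\varrho(K^*)$,
\[
\normF{K_N^*-K^*}\le C\rho_*^{-2N},\qquad\J(K_N^*)-\J^*\le C\rho_*^{-4N}.
\]
\end{thm}
\begin{proof}
By Theorem~\ref{thm:approx}, Lemma~\ref{lm:descent} applies for large $N$ with $\Psi=\J$, $\hat\Psi=\JN$ and $\omega=C\rho^{-2N}$. This gives invariance and (b). Summing \eqref{eq:descent} gives (a).

In (c), a minimizer of $\J$ over $\cC$ is interior and so equals $K^*$. Choose a ball in $\cC$ about $K^*$ on which $\nabla^2\J\succeq2\lambda I$ with $\lambda>0$. On the rest of $\cC$, $\normF{\nabla\J}\ge2g_0$ for some $g_0>0$. For large $N$, the function $\JN$ satisfies the same bounds with $\lambda$ and $g_0$, and $0\le\JN\le1+\max_\cC\J$ on $\cC$. Its minimizer $K_N^*$ over $\cC$ is interior, so it lies in the ball and is the only stationary point. The PL inequality for $\JN$ then holds on $\cC$ with
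\[
\mu=\min\{\lambda,\ g_0^2/(1+\textstyle\max_\cC\J)\}.
\]
Lemma~\ref{lm:descent} with $\Psi=\hat\Psi=\JN$ gives \eqref{eq:exact}. Finally, strong convexity and Theorem~\ref{thm:approx}, applied to $\{K^*\}$, give
\[
\lambda\normF{K_N^*-K^*}\le\normF{\nabla\JN(K^*)}\le C\rho_*^{-2N},
\]
and $\J(K_N^*)-\J^*\le\frac L2\normF{K_N^*-K^*}^2$.
\end{proof}

The condition on $K_0$ holds when $\cC$ is a compact sublevel set of $\J$ and $K_0$ is below its level. The hypotheses of (b) and (c) concern only the original problem, and they hold near every nondegenerate local minimizer. For small uncertainty they can be dispensed with, as we now show.

Fix $\bar\xi\in\Xi$ and $h>0$. Let $\cS_h$ be the set of gains that stabilize the plant $\bar\xi$ and satisfy $\J_{\bar\xi}\le h$. This set is compact, and $\J_{\bar\xi}=h$ on its boundary \cite{bu}. Put
\begin{gather*}
q=\lambda_{\min}(Q),\quad r=\lambda_{\min}(R),\\
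a=\|A(\bar\xi)\|,\quad b=\|B(\bar\xi)\|,\\
\kappa=2bh/r+\sqrt{2ah/r},\qquad\beta=bh/\sqrt{qr}.
\end{gather*}

\begin{assum}\label{ass:small}
The set $\cS_h$ is nonempty. On $\Xi$, $\|A(\xi)-A(\bar\xi)\|\le\epsilon$ and $\|B(\xi)-B(\bar\xi)\|\le\epsilon$, where
\[
\delta:=\frac{\epsilon h(1+\kappa)}{q}\le\frac1{20(1+2\beta^2)} .
\]
\end{assum}
Define $f=a+b\kappa+\delta q/h$ and $\mu_h=qr/(20f^2h)$.

\begin{thm}\label{thm:small}
Let $\nu=0$, let Assumption~\ref{ass:small} hold, and let $K_0\in\cS_{4h/5}$. There is $L$, independent of $N$, with the following property. For every $N\ge1$ and all step sizes $0<\theta\le\eta_k\le1/L$:

(a) $\JN$ has exactly one stationary point $K_N^*$ in $\cS_h$, this point minimizes $\JN$ over $\cS_h$, and \eqref{eq:exact} holds with $\mu=\mu_h$;

(b) \eqref{eq:main} holds with $\mu=\mu_h$, $\J^*=\min_{\cS}\J$ and any $1<\rho<\varrho(\cS_h)$.
\end{thm}
\begin{proof}
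By Lemma~\ref{lm:basic}(i) in Appendix~\ref{app:small}, $\frac{10}{11}\J_{\bar\xi}\le\JN\le\frac{10}9\J_{\bar\xi}$ on $\cS_h$. Hence
\[
\JN(K_0)\le\tfrac89h<\tfrac{10}{11}h\le\min_{\partial\cS_h}\JN .
\]
The minimizer over $\cS_h$ is thus interior and stationary. Lemma~\ref{lm:basic}(i) also bounds the solution operator of the Lyapunov equation \eqref{eq:lyapN} uniformly in $N$. Differentiating that equation twice in $K$ gives a bound $L\ge\mu_h$ for the Hessians of all $\JN$ on $\cS_h$. Lemmas~\ref{lm:descent} and~\ref{lm:pl} now prove (a).

By Lemma~\ref{lm:basic}(i), $\cS_h\subset\cG_0$ and all surrogates are stable on $\cS_h$. Theorem~\ref{thm:approx} therefore holds there for every $N\ge1$ after enlarging $C$. Letting $N\to\infty$ transfers the Hessian bound and the PL inequality of Lemma~\ref{lm:pl} to $\J$, and gives $\J(K_0)\le8h/9$. Lemma~\ref{lm:global} shows that $\min_{\cS_h}\J=\min_\cS\J$. Lemma~\ref{lm:descent} with $\Psi=\J$ proves (b).
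\end{proof}

\begin{rem}
Lemma~\ref{lm:compare} in Appendix~\ref{app:compare} shows that, for $n_x\ge2$, Assumption~\ref{ass:small} holds whenever the smallness assumption of \cite{cui} holds and the residual in \eqref{eq:old} is at most $h$. Part (a) uses neither analyticity nor the shape of $\Xi$. In that part, the restriction on $K_0$ serves only to keep the iterates in $\cS_h$ and to produce a stationary point there. In \cite{cui}, the first fact is Lemma~3 and the second is assumed. Part (a) is the counterpart, for the Galerkin surrogate, of the bias removal obtained for sample averages in \cite{fujinami}.
\end{rem}

\section{Examples}
Both examples are solved analytically. In each, $\xi$ is uniform on $[-1,1]$, the $\varphi_j$ are the normalized Legendre polynomials, and $H_N=\E[\xi\phi_N\phi_N^\top]$ is their Jacobi matrix.

\subsection{Sharpness of the Exponents}
Let $A(\xi)=\epsilon\xi$ with any $\epsilon>0$, and let $B=Q=R=1$. Then $\cG_0=\cS=(\epsilon,\infty)$ by Remark~\ref{rem:one}. With $z=K/\epsilon$,
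\[
\varrho(K)=z+\sqrt{z^2-1},\qquad\J(K)=\frac{1+K^2}{2\epsilon}\,\E\frac1{z-\xi}.
\]
The second derivative of $(1+K^2)/(K-c)$ is $2(1+c^2)/(K-c)^3$, so $\J''>0$. Also, $\J$ diverges at both ends of $\cS$. Thus Theorem~\ref{thm:main}(c) applies on sublevel sets.

Let $\nu=0$. Diagonalizing $H_N$ shows that $\JN$ is obtained by replacing the expectation with the Gauss rule whose nodes $\xi^{(0)},\dots,\xi^{(N)}$ are the zeros of $\varphi=\varphi_{N+1}$. The function $(1-\varphi(\xi)^2/\varphi(z)^2)/(z-\xi)$ is a polynomial of degree $2N+1$ in $\xi$, so the rule integrates it exactly. It equals $1/(z-\xi)$ at the nodes. Consequently,
\[
\J(K)-\JN(K)=\frac{1+K^2}{2\epsilon\,\varphi(z)^2}\,\E\frac{\varphi(\xi)^2}{z-\xi}.
\]
The last expectation lies between $1/(z+1)$ and $1/(z-1)$, and $\varphi_{N+1}(z)^{1/N}\to\varrho(K)$ \cite[Ch.~VIII]{szego}. Hence
\[
\lim_{N\to\infty}\big(\J(K)-\JN(K)\big)^{1/N}=\varrho(K)^{-2}.
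\]
The logarithmic derivative of the error in $K$ is $-\frac2\epsilon\sum_j(z-\xi^{(j)})^{-1}+O(1)$, whose modulus is of exact order $N$. It follows that $|\JN'(K^*)|^{1/N}\to\varrho(K^*)^{-2}$. Near $K^*$, the second derivatives of $\J$ and $\JN$ are uniformly bounded above and away from zero. Therefore $|K_N^*-K^*|$ is comparable to $|\JN'(K^*)|$, and
\[
\lim_{N\to\infty}\big(\J(K_N^*)-\J(K^*)\big)^{1/N}=\varrho(K^*)^{-4}.
\]

Damping cannot improve these exponents uniformly in the law. The Gauss rule is itself a probability law. It shares the moments of the uniform law up to order $2N+1$, and its true cost is the function $\JN$ above. For this plant, both surrogates use only those moments. Any such method returns the same output for the two laws. For one of them, its cost estimate at $K$ is therefore wrong by at least $\varrho(K)^{-2N-o(N)}$. Likewise, for one of them its gain misses the minimizer by at least $|K_N^*-K^*|/2$, and by convexity it loses at least $\varrho(K^*)^{-4N-o(N)}$.

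\subsection{Failure of the Undamped Surrogate}
Let $B=Q=I_3$, $R=rI_3$, $Z=e_3e_1^\top$ and
\begin{gather*}
A(\xi)=(I+\xi Z)A_0(I-\xi Z),\\
A_0=-\tfrac14I+\begin{bmatrix}0&1&-1\\0&0&1\\0&0&0\end{bmatrix}.
\end{gather*}
Since $Z^2=0$, every $A(\xi)$ is similar to $A_0$. So $0\in\cS$, and $\J(0)$ does not depend on $r$.

The three-term recurrence gives $\E[\xi^2\phi_N\phi_N^\top]=H_N^2+c_N\Gamma$, where $\Gamma=\mathrm{diag}(0,\dots,0,1)$ and
\[
c_N=\frac{(N+1)^2}{4(N+1)^2-1}\in[\tfrac14,\tfrac13].
\]
Put $\mathcal U=I+H_N\otimes Z$, so that $\|\mathcal U^{\pm1}\|\le2$. Using $ZA_0Z=-Z$ and $Z^2=0$, we obtain
\[
\mathcal U^{-1}\mathcal A_N\,\mathcal U=\mathrm{diag}(A_0,\dots,A_0,\ A_0+c_NZ).
\]
The eigenvalues of $A_0+cZ$ are $\lambda-\frac14$, where $\lambda^3+c\lambda-c=0$. For $c\in[\frac14,\frac13]$, this cubic has one real root $\lambda_1\ge\frac12$ and two roots with real part $-\lambda_1/2$. Thus $\mathcal A_N$ is unstable for every $N$. By compactness in $c$, there is $\gamma>0$ such that $\sigma_{\min}(sI-\mathcal A_N)\ge\gamma$ on the imaginary axis for all $N$.

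If $\|K\|<\gamma$, no eigenvalue of $\mathcal A_N-tK$ crosses the axis for $0\le t\le1$. Every gain that stabilizes the undamped surrogate therefore has $\|K\|\ge\gamma$. On the other hand, taking norms in \eqref{eq:lyap} gives
\begin{equation}\label{eq:coercive}
\J(K)\ge\frac{r\|K\|^2}{2(\max_\Xi\|A\|+\|K\|)},\qquad K\in\cS .
\end{equation}
Given any factor, we can thus choose $r$ so that, at every order, every admissible gain that stabilizes the undamped surrogate is suboptimal by at least that factor.

The damped method solves this problem. Write $\J=\J_Q+r\J_R$, where $\J_R$ is the input energy. Then $\nabla^2\J_R(0)\succ0$. Take a small closed ball $\cC\subset\cS$ about $0$ on which $\nabla^2\J_R\succ0$. For large $r$, $\J$ is strongly convex on $\cC$, and \eqref{eq:coercive} shows that $\J>\J(0)$ outside the interior of $\cC$. Theorem~\ref{thm:main}(c) applies with $\nu=1$ and $K_0=0$, and $K^*$ is the global optimum.

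\section{Conclusions}
A diagonal damping removes the small-uncertainty assumption from the polynomial chaos approximation of the LQR problem. For large $N$, the gradient bias on compact sets of admissible gains is $O(\rho^{-2N})$, and under a PL inequality the final loss is $O(\rho^{-4N})$. Both exponents are sharp. For large uncertainty, global optimality is not claimed without a hypothesis on the true cost, and the required order $N_0$ depends on the plant. The profile \eqref{eq:damping} was chosen for the asymptotic analysis. Tuning it at low orders, and comparing its running time with that of quadrature, are left for future work.

\appendices
\section{Supporting Lemmas for Theorem~\ref{thm:small}}\label{app:small}
Two facts hold whenever $\cS_h$ is nonempty. First, for $K\in\cS_h$, taking norms in \eqref{eq:lyap} gives $r\|K\|^2\le2h(a+b\|K\|)$, so $\|K\|\le\kappa$. Second, the trace of the nominal Riccati equation gives $n_xq\le2ah+b^2h^2/r$. With $\zeta=\sqrt{2ah/q}$, this yields
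\begin{equation}\label{eq:riccati}
\zeta^2+\beta^2\ge n_x,\qquad\kappa=\sqrt{q/r}\,(2\beta+\zeta)\ge\sqrt{q/r}.
\end{equation}
In the rest of this appendix, $\nu=0$ and Assumption~\ref{ass:small} holds, so $\delta\le1/20$. Put
\[
\tau=\frac h{q(1-2\delta)},\qquad\bar F=A_c(K,\bar\xi),\qquad\bar P=P(K,\bar\xi).
\]
For a constant matrix $G$ with $n_x$ columns, let $\cO_G$ solve $\F_N^\top\cO_G+\cO_G\F_N+G^\top G=0$.

\begin{lem}\label{lm:basic}
Let $K\in\cS_h$ and $N\ge1$.

(i) $K\in\cS$, and \eqref{eq:uniform} holds with $\gamma=1/(2\tau)$. Moreover, $\|\cO_I\|\le\tau$, $\|\hat X\|_2^2\le\tau$ and
\[
(1-2\delta)\cP_N\preceq\bar P\preceq(1+2\delta)\cP_N .
\]

(ii) If $\dot y=\F_Ny+v$ and $y(0)=0$, then
\[
\|y\|_2\le2\tau\|v\|_2,\qquad\|Gy\|_2\le\sqrt{5\tau}\,\|G\hat X\|_2\|v\|_2 .
\]

(iii) $Y:=\int_0^\infty\E[\hat X\hat X^\top]\de t\succeq\frac2{5f}I$.
\end{lem}
\begin{proof}
Projection does not increase norms, so $\tilde\F=\F_N-\bar F$ satisfies $\|\tilde\F\|\le\epsilon(1+\kappa)=\delta q/h$. Since $\|\bar P\|\le h$ and $W\succeq qI$,
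\[
-(1+2\delta)W\preceq\F_N^\top\bar P+\bar P\F_N\preceq-(1-2\delta)W .
\]
The same holds with $A_c(K,\xi)$ in place of $\F_N$. This gives stability and the comparison with $\cP_N$. Next, $\cO_I\preceq\cP_N/q\preceq\bar P/(q(1-2\delta))$, which bounds both $\|\cO_I\|$ and $\|\hat X\|_2^2=\Tr[\cO_I]_{0,0}$ by $\tau$. For $\re s\ge0$, the inequality $|x|^2\le2\re\ip{\cO_Ix}{(sI-\F_N)x}$ completes (i).

Let $\bar O_G$ be defined as $\cO_G$ is, for the $n_x\times n_x$ matrix $\bar F$. The difference $\cO_G-\bar O_G$ solves the nominal Lyapunov equation with forcing $\tilde\F^\top\cO_G+\cO_G\tilde\F$. Hence
\[
\pm(\cO_G-\bar O_G)\preceq2\delta\|\cO_G\|\,\bar P/h .
\]
Taking the norm, and then the trace of the $(0,0)$ block, gives
\[
\|\cO_G\|\le\Tr\bar O_G+2\delta\|\cO_G\|\le\|G\hat X\|_2^2+4\delta\|\cO_G\| .
\]
Thus $\|\cO_G\|\le\frac54\|G\hat X\|_2^2$. Integrating the derivative of $\ip{y}{\cO_Gy}$ gives $\|Gy\|_2^2=2\ip{y}{\cO_Gv}_2$. Using this first with $G=I$ and then with general $G$ proves (ii). For a unit row vector $G$, the Lyapunov equation and $\|\F_N\|\le f$ give $1\le2f\|\cO_G\|\le\frac52f\,GYG^\top$, which is (iii).
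\end{proof}

The next lemma is a PL inequality without a perturbation term. As in \cite{fujinami}, the cost-difference identity is used in both directions.

\begin{lem}\label{lm:pl}
Let $K'\in\cS_h$ be a stationary point of $\JN$. Then it is the only one in $\cS_h$, and, for all $K\in\cS_h$,
\[
\mu_h\big(\JN(K)-\JN(K')\big)\le\normF{\nabla\JN(K)}^2 .
\]
\end{lem}
\begin{proof}
\emph{Step 1: Splitting $\mathcal E_N$.} Write $\mathcal E_N(K)=\bar E+\cW$, where $\bar E=RK-B(\bar\xi)^\top\bar P$. Lemma~\ref{lm:basic}(i) gives $\|\cP_N\|\le q\tau$ and $\|\cP_N-\bar P\|\le2\delta q\tau$. Hence
\[
\|\cW\|\le w:=(2\delta b+\epsilon)q\tau .
\]
Let $G_0\hat X$ be the orthogonal projection of $\cW\hat X$, for $\ip{\cdot}{\cdot}_2$, onto $\{G\hat X:G\in\R^{n_u\times n_x}\}$. Put $\cW_1=\cW-G_0$ and $E_1=\bar E+G_0$. Then
\[
\|G_0\hat X\|_2^2+\|\cW_1\hat X\|_2^2\le w^2\tau ,
\]
and \eqref{eq:diff} gives $\nabla\JN(K)=2E_1Y$. By Lemma~\ref{lm:basic},
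\begin{equation}\label{eq:g}
g:=\|E_1\hat X'\|_2\le\tfrac54f\sqrt\tau\,\normF{\nabla\JN(K)} .
\end{equation}

\emph{Step 2: The remainder is quadratic.} Let $\Delta=K'-K$, $u=\|\Delta\hat X\|_2$, $u'=\|\Delta\hat X'\|_2$ and $U=(u^2+u'^2)^{1/2}$. The difference $y=\hat X'-\hat X$ solves $\dot y=\F_N(K)y-\mathcal B_N\Delta\hat X'$, and the input has norm at most $(b+\epsilon)u'$. Since $\ip{\Delta\hat X}{\cW_1\hat X}_2=0$,
\[
\ip{\Delta\hat X'}{\cW_1\hat X'}_2=\ip{\Delta\hat X'}{\cW_1y}_2+\ip{\Delta y}{\cW_1\hat X}_2 .
\]
By Lemma~\ref{lm:basic}(ii), the modulus is at most
\begin{align*}
&(b+\epsilon)u'\big[2\tau wu'+\sqrt{5\tau}\,(u'\|G_0\hat X\|_2+u\|\cW_1\hat X\|_2)\big]\\
&\qquad\le(b+\epsilon)\tau w\,u'(2u'+\sqrt5\,U).
\end{align*}
By \eqref{eq:riccati}, $\epsilon h/\sqrt{qr}\le\delta$. Also, $(1+2\beta)(\beta+\frac1{20})\le\frac65(1+2\beta^2)$. Therefore
\[
(b+\epsilon)\tau w\le\frac{r\delta(1+2\beta)(\beta+\delta)}{(1-2\delta)^2}\le0.075\,r .
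\]
Substituting in \eqref{eq:diff} gives
\begin{equation}\label{eq:oneway}
\JN(K')-\JN(K)\ge0.7ru'^2-0.34ru'U-2gu' .
\end{equation}

\emph{Step 3: Exchanging the gains.} Steps~1 and~2 hold for any two gains in $\cS_h$. Exchanging them and using $\nabla\JN(K')=0$ gives
\[
\JN(K)-\JN(K')\ge0.7ru^2-0.34ruU .
\]
Adding this to \eqref{eq:oneway} yields $2gu'\ge(0.7-0.34\sqrt2)rU^2\ge rU^2/5$, so $U\le10g/r$. If $K$ is stationary, then $U=0$, and $\Delta=0$ by Lemma~\ref{lm:basic}(iii). In general, \eqref{eq:oneway} gives
\[
\JN(K)-\JN(K')\le5.4gu'-0.7ru'^2\le11g^2/r .
\]
The result follows from \eqref{eq:g} and $\tau\le10h/(9q)$.
\end{proof}

The following lemma locates the global optimum of the true cost.

\begin{lem}\label{lm:global}
If $K\in\cS$ and $\J(K)<h/(1+2\delta)$, then $K\in\cS_h$.
\end{lem}
\begin{proof}
Choose $\xi$ with $h_1:=\J_\xi(K)<h/(1+2\delta)$. By \eqref{eq:lyap},
\[
r\|K\|^2\le2h_1\big(a+b\|K\|+\epsilon(1+\|K\|)\big).
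\]
Suppose that $\|K\|>\kappa$. Then $2h(a+b\|K\|)\le r\|K\|^2$, and \eqref{eq:riccati} gives $h\epsilon(1+\|K\|)\le\delta q\|K\|/\kappa\le\delta r\|K\|^2$. These inequalities imply $h\le(1+2\delta)h_1$, a contradiction. So $\|K\|\le\kappa$, and $P=P(K,\xi)$ satisfies
\[
\bar F^\top P+P\bar F\preceq-(1-2\delta h_1/h)W .
\]
Hence $\bar F$ is Hurwitz and $\J_{\bar\xi}(K)\le h_1/(1-2\delta h_1/h)<h$.
\end{proof}

\section{Comparison of the Smallness Conditions}\label{app:compare}
In our notation, Assumption~2 of \cite{cui} implies the norm bounds of Assumption~\ref{ass:small} with an $\epsilon$ for which $4\delta\le q\epsilon_1/h$, where $0<\epsilon_1<1$. The constants in \eqref{eq:old}, defined in \cite[Lemmas~4 and~20]{cui}, satisfy
\begin{gather*}
b_4=\frac{rb_2^2}{2(h+1)},\qquad b_5\ge b_3^2,\\
\frac1{b_2}\ge a+b\kappa,\qquad b_3\ge\frac{n_x(h+1)^2(r\kappa+bh)}{h^2}.
\end{gather*}

\begin{lem}\label{lm:compare}
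Let $n_x\ge2$, let $\cS_h$ be nonempty, and let Assumption~2 of \cite{cui} hold. If $b_5\epsilon_1/b_4\le h$, then Assumption~\ref{ass:small} holds.
\end{lem}
\begin{proof}
We have $a+b\kappa\ge q(\zeta^2+4\beta^2)/(2h)$ and $(r\kappa+bh)^2\ge qr(\zeta^2+9\beta^2)$. Expanding both sides, and then using \eqref{eq:riccati}, gives
\[
(\zeta^2+4\beta^2)^2(\zeta^2+9\beta^2)\ge(\zeta^2+5\beta^2)^3\ge8(1+2\beta^2)^3 .
\]
Since $(h+1)^5\ge12h^4$ and $\epsilon_1q^3/h^3\ge(4\delta)^3$,
\begin{align*}
1\ge\frac{b_5\epsilon_1}{b_4h}&\ge\frac{n_x^2}2\cdot\frac{(h+1)^5}{h^4}\cdot\frac{\epsilon_1q^3}{h^3}\cdot8(1+2\beta^2)^3\\
&\ge12288\,\delta^3(1+2\beta^2)^3 .
\end{align*}
Hence $20\,\delta(1+2\beta^2)\le1$.
\end{proof}

\end{document}
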